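# A smoothness threshold for faithfulness in causal structure learning on functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery reads a graph off the conditional independences in the data, and has recently been extended to variables that are curves. It relies on faithfulness, which in scalar linear Gaussian models fails only for exceptional coefficients. We ask which conditional independences a typical multivariate historical functional linear model has, where "typical" refers to both Baire category and prevalence. If the coefficient functions are only assumed to be as smooth as the noise, then for any noise distribution every curve typically determines its ancestors exactly. Faithfulness then fails on every connected graph with at least three nodes. For Gaussian noise of Matérn type we give a complete answer, allowing a different smoothness at every node and edge. Conditional independence is d-separation given an enlarged conditioning set, which is computed from minimum-cost systems of disjoint paths. This yields a sharp threshold for faithfulness. We also find the exact exponent at which the effect appears on a finite mesh.

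## 1 Introduction

Learning causal graphs from observations requires a link between the graph and the distribution. For constraint-based methods this link is *faithfulness*: the only conditional independences are those implied by d-separation. The usual defence of this assumption is that it holds for typical parameters (Meek, 1995; Spirtes et al., 2000).

Laumann et al. (2023) brought these methods to functional data. They built a kernel test of conditional independence for curves, and used it under faithfulness to learn directed acyclic graphs (DAGs). Their data come from a multivariate extension of the historical functional linear model. To our knowledge, it has not been asked whether the usual defence applies to this model. *Which conditional independences does a typical historical model have?*

An example shows that something new can happen. Let $X,N_1,N_2$ be independent Gaussian processes with squared-exponential covariance, and let two effects depend on $X$ with fading memory:
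$$Y_j(t)=\int_0^t\frac{X(s)}{1+t-s}\,ds+N_j(t),\qquad t\in[0,1],\quad j=1,2 .$$
The paths of $X$ and $N_j$ are entire functions. For entire $h$,
$$\int_0^t\frac{h(s)}{1+t-s}\,ds=h(1+t)\log(1+t)+\int_0^t\frac{h(s)-h(1+t)}{1+t-s}\,ds .$$
The last term is entire, so the left side extends to an entire function only if $h=0$. Two different paths of $X$ therefore never produce the same $Y_j$. Despite the noise, each effect determines the cause. Every pair of variables is independent given the third, and a search with a perfect test returns the empty graph.

We show that such behaviour is typical, and we identify when it occurs. A coefficient function leaves its own fine structure in the output, with an amplitude set by the input. If the noise cannot imitate that structure, the input can be read off.

Section 2 introduces the model and reviews earlier work. Section 3 gives the main results, Section 4 treats small graphs and finite meshes, and Section 5 discusses limitations. The theorems are proved in the appendices.

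The main contribution is Theorem 2, a necessary and sufficient graphical criterion for conditional independence in typical Gaussian historical models. In addition:

- We show that faithfulness typically fails for any noise distribution when coefficients and noise belong to the same Sobolev class (Theorem 1).
- We describe what the constraint-based search then returns, and show that cross mapping recovers the ancestral relations (Corollary 2).
- We prove that the failure has probability one under Matérn priors below the threshold, and find its rate under mesh refinement (Theorem 3).

## 2 Background and Related Work

### 2.1 Functional data analysis

Write $H^\alpha$ for the $L^2$-Sobolev space of order $\alpha\ge0$ on $(0,1)$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $Q=(0,1)^2$. A coefficient function $\beta$ on $Q$ defines the historical operator (Malfait and Ramsay, 2003)
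$$(K_\beta x)(t)=\int_0^t\beta(s,t)\,x(s)\,ds .$$
For a DAG with node set $V$, the model of Laumann et al. (2023, §4.1.2) reads
$$X_v=\sum_{u\in\mathrm{pa}(v)}K_{\beta_{uv}}X_u+N_v,\qquad v\in V. \tag{1}$$
We take the noise terms $N_v$ to be independent random curves. In matrix form, $X=(I-K)^{-1}N$, where $K$ is nilpotent.

The set $\mathrm{an}(C)$ of ancestors includes $C$ itself. We say that $X_C$ *determines* $X_u$ if $X_u$ is almost surely a measurable function of $X_C$.

### 2.2 Faithfulness and typicality

In model (1), d-separation always implies conditional independence (Lauritzen et al., 1990). To study the converse, we fix the noise laws and let the coefficients range over
$$\mathcal B=\prod_{u\to v}H^{r_{uv}}(Q).$$
A Borel set $\mathcal N\subseteq\mathcal B$ is *shy* if some random element $\gamma$ of $\mathcal B$ satisfies $\mathbb P(\beta+\gamma\in\mathcal N)=0$ for every $\beta$. Shy sets generalise Lebesgue null sets and are closed under countable unions; their complements are called prevalent (Christensen, 1972; Hunt et al., 1992). We call a set *negligible* if it lies in a Borel set that is both shy and meagre. A property is *typical* if it holds outside a negligible set.

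Faithfulness holds for almost all parameters of discrete and scalar linear Gaussian networks (Meek, 1995; Spirtes et al., 2000), although near-violations can be common (Uhler et al., 2013). The most general results we know are those of Boeken et al. (2026). They prove that faithful networks are open and dense in total variation, with analogues for regular exponential families and for bounded equicontinuous densities. These results do not cover (1), where an arbitrarily small change of $\beta$ can produce a mutually singular law.

Constraint-based methods for curves and stochastic processes take a form of faithfulness as an assumption (Laumann et al., 2023; Lee et al., 2024; Manten et al., 2025).

### 2.3 Determinism and cross mapping

Geiger et al. (1990) handle nodes that are known functions of their parents by enlarging the conditioning set. Our criterion also enlarges that set. Here, however, every mechanism is noisy, and it is the effects that determine the causes.

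Recovering a cause from its effect is the principle of convergent cross mapping (Sugihara et al., 2012), whose classical theory concerns deterministic systems (Cummins et al., 2015). Our use of random perturbations follows the prevalent embedding theorems of Sauer et al. (1991). Exact recovery of parameters from one curve is also familiar from fixed-domain asymptotics (Stein, 1999).

The proof of Theorem 2 assigns separate orders to equations and unknowns, as in Douglis and Nirenberg (1955). It obtains them from an assignment problem, as in Pryce (2001). Shortest systems of disjoint paths play a related role in structured control systems (van der Woude, 1991).

## 3 Methods

### 3.1 Conditional independence under arbitrary noise

We first take the coefficients and the noise from the same smoothness class. Call the model *collapsed* if every curve determines all its ancestors.

**Theorem 1.** *Let $r\ge0$ and $r_{uv}=r$ for all edges. Let the noise curves have arbitrary laws on $H^r$, none of them a point mass. For typical $\beta$, the model is collapsed, and for all $A,B,C\subseteq V$,*
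$$X_A\perp\!\!\!\perp X_B\mid X_C\iff \mathrm{an}(A)\cap\mathrm{an}(B)\subseteq\mathrm{an}(C). \tag{2}$$

*Proof.* See Appendix B. ∎

The case $r=0$ is the usual setting of square-integrable curves and coefficients. The independences in (2) form a lattice model in the sense of Andersson and Perlman (1993), and depend only on the transitive closure of the DAG.

A collapsed model is unfaithful whenever two edges share a node. If that node $u$ has a child $v$ and another neighbour $w$, then $X_u\perp\!\!\!\perp X_w\mid X_v$. Otherwise the edges form a collider $a\to u\leftarrow b$, and $X_a\perp\!\!\!\perp X_b\mid X_u$.

### 3.2 A separation criterion for Gaussian noise

Smoother coefficients can restore faithfulness. Say that a centred Gaussian curve has *order* $q>1/2$ if its Cameron–Martin space is $H^q$, up to equivalence of norms. The Matérn process of smoothness $q-1/2$ is the standard example. Let $N_v$ have order $q_v$.

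A *linking* to $C\subseteq V$ is a family of node-disjoint directed paths, one ending at each node of $C$. A single node counts as a path. Given node costs, a path costs the cost of its first node plus its number of edges, and a linking costs the sum over its paths.

Let $W(C)$ be the least cost of a linking to $C$ for the node costs $q_v$. Let $W^*(C)$ be the least cost for the node costs
$$q_v^*=\min\big(\{q_v\}\cup\{r_{uv}:u\in\mathrm{pa}(v)\setminus C\}\big).$$
Always $W^*(C)\le W(C)$. We call $C$ **closed** if $W^*(C)=W(C)$.

Informally, each edge smooths a signal by one derivative, so $W(C)$ measures the roughest signals that the noise can send to $C$. The set is closed when coefficients with unobserved inputs cannot send anything rougher.

**Theorem 2.** *Take any DAG, any noise orders $q_v>1/2$ and any coefficient orders $r_{uv}>1$. Every $C\subseteq V$ has a least closed superset $\bar C$. For typical $\beta$, the following hold for all disjoint $A,B,C\subseteq V$ and all $u\in V$.*

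1. *$X_C$ determines $X_u$ if and only if $u\in\bar C$.*
2. *$X_A\perp\!\!\!\perp X_B\mid X_C$ if and only if $\bar C$ d-separates $A\setminus\bar C$ from $B\setminus\bar C$.*

*Proof.* See Appendix C. ∎

The condition $r_{uv}>1$ ensures that the coefficients are continuous. The proof computes $\bar C$ by solving $O(|V|)$ assignment problems.

**Corollary 1.** *Let all noise orders equal $q$ and all coefficient orders equal $r>1$, and suppose that two edges share a node. If $r\ge q$, the typical model is faithful. If $r<q$, it is collapsed and unfaithful.*

*Proof.* If $r\ge q$, then $q_v^*=q_v$ and every set is closed. If $r<q$ and a node of $C$ has a parent outside $C$, the linking by single nodes gives $W^*(C)<q|C|=W(C)$. Hence $\bar C\supseteq\mathrm{an}(C)$. ∎

### 3.3 Causal structure learning on functional data

The exhaustive search of Laumann et al. (2023, §3.2.1) removes an edge whenever some conditioning set makes its endpoints independent. Their test is built on the Hilbert–Schmidt conditional independence criterion (HSCIC) of Park and Muandet (2020), with a Gaussian kernel $k$ on $L^2$.

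**Corollary 2.** *Consider a collapsed model in which no noise curve is almost surely constant.*

1. *With a perfect test, the search keeps exactly those edges $a\to b$ for which $b$ is the only proper descendant of $a$.*
2. *$\mathrm{HSCIC}(X_u,X_u\mid X_v)=0$ almost surely if and only if $u\in\mathrm{an}(v)$.*

*Proof.* Every such model satisfies (2), by the last paragraph of Appendix B. So $a$ and $b$ can be separated if and only if $C=V\setminus\{a,b\}$ separates them. This fails exactly when one is an ancestor of the other and of no third node.

For the second claim, the criterion is the norm of the conditional covariance of $k(X_u,\cdot)$ given $X_v$. The feature map is injective, so this vanishes exactly when $X_v$ determines $X_u$. Now apply (2) with $A=B=\{u\}$. ∎

On a chain of any length, the search keeps only the last edge. The same criterion, used for cross mapping, identifies the whole order.

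## 4 Examples

### 4.1 Small graphs

The following statements hold for typical coefficients, by Theorem 2.

*One edge.* For $X\to Y$, the effect determines the cause exactly when $r<\min(q_Y,q_X+1)$. A cause can be hidden by the noise of its effect, or by its own roughness.

*Joint determination.* Let $X$ have order $1$ and three children $Y_1,Y_2,Y_3$ with noise of order $3$, and let $r=2$. For one child, $W=W^*=2$, so no child determines $X$. For two children, only one path can start at $X$, so $W=5$ and $W^*=4$. Any two children therefore determine $X$, and $X\perp\!\!\!\perp Y_3\mid(Y_1,Y_2)$.

*Skipping a generation.* Take $X\to Y\to Z$ with all noise orders $4$, $r_{XY}=2$ and $r_{YZ}=4$. The set $\{Z\}$ has $W=4$ and $W^*=3$, while $\{X,Z\}$ is closed. So $Z$ determines its grandparent but not its parent.

### 4.2 Random coefficients on a finite mesh

In practice, curves are recorded at $S$ points. The next result quantifies the collapse in that setting, for a standard distribution of coefficients.

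**Theorem 3.** *Let all noise curves have order $q$. Draw the $\beta_{uv}$ independently from the centred Gaussian field with covariance $\kappa(s,s')\kappa(t,t')$, where $\kappa$ is a Matérn covariance of smoothness $r$ and $1<r<q$. Then the model is almost surely collapsed. For each edge $u\to v$ and each nonzero $f\in C_c^\infty(0,1)$, almost every draw satisfies*
$$\operatorname{Var}\big(\langle f,X_u\rangle\,\big|\,X_v(1/S),X_v(2/S),\dots,X_v(1)\big)=S^{-2(q-r)+o(1)}\qquad(S\to\infty).$$

*Proof.* See Appendix D. ∎

Suppose that one Matérn covariance of smoothness above $1$ is used for both noise and coefficients. Then $q=r+1/2$, and the variance is $S^{-1+o(1)}$. By the Cauchy–Schwarz inequality, the conditional covariances that would reveal a collider at $v$ fade as the mesh is refined.

## 5 Discussion and Conclusion

For historical models, faithfulness is an assumption about relative smoothness. With common orders, it is typical exactly when the coefficients are at least as smooth as the Cameron–Martin space of the noise. With varying orders, Theorem 2 gives the criterion that replaces d-separation. These findings are compatible with the simulations of Laumann et al. (2023), which combine polynomial coefficients with white noise on the mesh.

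When the noise has full support, so does $X$, and no continuous map can recover one curve from others. Hence, if $\bar C\ne C$, some conditional mean given $X_C$ has no continuous version. This also limits the assumption that all conditional means are given by Hilbert–Schmidt regression operators on continuous features (e.g., Li and Tan, 2026, Assumption 2).

Our results concern population distributions and linear mechanisms. We have not treated (i) measurement error, (ii) a full criterion for non-Gaussian noise with unequal orders, or (iii) the power of particular tests when the sample and the mesh grow together.

## References

- Andersson, S. A. and Perlman, M. D. (1993). Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.* 21.
- Boeken, P., Forré, P. and Mooij, J. M. (2026). Are Bayesian networks typically faithful? arXiv:2410.16004, revised version.
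- Christensen, J. P. R. (1972). On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13.
- Cummins, B., Gedeon, T. and Spendlove, K. (2015). On the efficacy of state space reconstruction methods in determining causality. *SIAM J. Appl. Dyn. Syst.* 14.
- Douglis, A. and Nirenberg, L. (1955). Interior estimates for elliptic systems of partial differential equations. *Comm. Pure Appl. Math.* 8.
- Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks* 20.
- Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.
- Laumann, F., von Kügelgen, J., Park, J., Schölkopf, B. and Barahona, M. (2023). Kernel-based independence tests for causal structure learning on functional data. arXiv:2311.08743.
- Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20.
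- Lee, K.-Y., Li, L. and Li, B. (2024). Functional directed acyclic graphs. *J. Mach. Learn. Res.* 25.
- Li, K. and Tan, R. (2026). Functional causal discovery via conditional covariance ordering. arXiv:2609.27256.
- Malfait, N. and Ramsay, J. O. (2003). The historical functional linear model. *Canad. J. Statist.* 31.
- Manten, G., Casolo, C., Ferrucci, E., Mogensen, S. W., Salvi, C. and Kilbertus, N. (2025). Signature kernel conditional independence tests in causal discovery for stochastic processes. *ICLR*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Park, J. and Muandet, K. (2020). A measure-theoretic approach to kernel conditional mean embeddings. *NeurIPS*.
- Pryce, J. D. (2001). A simple structural analysis method for DAEs. *BIT* 41.
- Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
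- Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.
- Sugihara, G. et al. (2012). Detecting causality in complex ecosystems. *Science* 338.
- Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.
- van der Woude, J. W. (1991). On the structure at infinity of a structured system. *Linear Algebra Appl.* 148.

## Appendix A. Auxiliary results

We use the following standard facts about Sobolev spaces.

- For $r>1/2$, restriction to the diagonal is bounded from $H^r(Q)$ to $H^{r-1/2}$.
- For $\rho>1/2$, the space $H^\rho$ is an algebra. It contains the reciprocal of each element with no zero on the closed interval, and acts boundedly by multiplication on $H^\alpha$ for $0\le\alpha\le\rho$.
- For $\rho>\alpha$, the embedding $H^\rho\subset H^\alpha$ has singular values $O(n^{\alpha-\rho})$.

**Lemma 1.** *(a) For $\alpha\ge0$, we have $\|K_\beta x\|_{H^\alpha}\lesssim\|\beta\|_{H^\alpha(Q)}\|x\|_{H^\alpha}$.*

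*(b) Let $\beta\in H^r(Q)$ with $r>1$, and put $b(t)=\beta(t,t)$. Let $0\le\alpha\le r-1$ and $k=\lfloor\alpha\rfloor$. Then $K_\beta:H^\alpha\to H^{\alpha+1}$ is bounded, and $\partial^{k+1}K_\beta-b\,\partial^k:H^\alpha\to H^{\alpha-k}$ is compact.*

*The same holds on $(\tau,1)$, with integrals starting at $\tau$.*

*Proof.* For smooth functions,
$$\partial K_\beta x=bx+K_{\partial_t\beta}\,x. \tag{3}$$
Part (a) is the Cauchy–Schwarz inequality when $\alpha=0$. For integers $\alpha\ge1$ it follows from (3) by induction, since $b\in H^{\alpha-1}$ and $x\in H^\alpha$ is a multiplier of that space. Bilinear complex interpolation gives the remaining orders.

For (b), equation (3) and part (a) bound the norms of both operators by a multiple of $\|\beta\|_{H^r(Q)}$. If $\beta$ is smooth, Leibniz's rule shows that the difference maps $H^\alpha$ boundedly into $H^{\alpha-k+1}$, so it is compact into $H^{\alpha-k}$. Smooth $\beta$ are dense. ∎

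**Lemma 2.** *Let $\varepsilon_n\downarrow0$ be positive, and let $E_0$ be an infinite-dimensional closed subspace of a separable Hilbert space $E$. There is a random $g\in E_0$ such that $\mathbb P(g\in\operatorname{ran}T)=0$ for every operator $T$ from a Hilbert space into $E$ with singular values $O(\varepsilon_n)$.*

*Proof.* Choose $n_j$ with $\varepsilon_{n_j}\le2^{-j}$. Let $g$ be centred Gaussian in $E_0$ with the non-increasing, summable covariance eigenvalues
$$\lambda_i=\sum_j2^{-j}n_j^{-1}\mathbf 1\{i\le2n_j\}.$$
Let $g_j$ be the component of $g$ orthogonal to the first $n_j$ left singular vectors of $T$. Then $\mathbb E\|g_j\|^2\ge\sum_{i>n_j}\lambda_i\ge2^{-j}$.

Diagonalising the covariance gives $\mathbb E e^{-z\|g_j\|^2}\le(1+2z\,\mathbb E\|g_j\|^2)^{-1/2}$ for $z>0$. Taking $z=4^j/R$, we obtain
$$\mathbb P(\|g_j\|^2\le R\,4^{-j})\le e\,(1+2^{j+1}/R)^{-1/2}\longrightarrow0 .$$
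If $g\in\operatorname{ran}T$, then for some integer $R$ this event occurs for all $j$. ∎

Two criteria for negligibility will be used. A closed shy set has empty interior, so every shy $F_\sigma$ set is negligible. Also, a Borel set that meets every line of a fixed direction in a countable set is negligible. It is shy by taking a Gaussian multiple of that direction, and meagre by the Kuratowski–Ulam theorem.

For $f\in C_c^\infty(0,1)$, write $f\prec g$ if the support of $g$ lies strictly to the right of that of $f$. The coefficient $(f\otimes g)(s,t)=f(s)g(t)$ then vanishes on the diagonal, and
$$K_{f\otimes g}\,x=\langle f,x\rangle\,g. \tag{4}$$

Finally, let $\iota$ be a compact operator from a Hilbert space into $(L^2)^V$, and define
$$\mathcal N(C,u,f)=\{\beta:\ \text{some }x\in(I-K)^{-1}\operatorname{ran}\iota\text{ has }x_C=0\text{ and }\langle f,x_u\rangle=1\}. \tag{5}$$
This set is $F_\sigma$, because $\iota$ maps closed balls to compact sets and $(I-K)^{-1}$ is norm continuous in $\beta$. Suppose that $\beta$ avoids it for all $f$ in a countable, $L^2$-dense subset of $C_c^\infty(0,1)$. Then $x_C=0$ implies $x_u=0$ on $(I-K)^{-1}\operatorname{ran}\iota$.

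## Appendix B. Proof of Theorem 1

Choose finite-rank orthogonal projections $0=\Pi_0\le\Pi_1\le\cdots$ increasing to the identity on $(H^r)^V$, with $\mathbb P(\|N-\Pi_jN\|>4^{-j})\le2^{-j}$. By the Borel–Cantelli lemma, $N$ lies almost surely in the range of the compact operator
$$\iota=\sum_{j\ge0}2^{-j}(\Pi_{j+1}-\Pi_j).$$
Let $\varepsilon_n$ be its singular values.

Fix an edge $u\to v$ and $f\in C_c^\infty(0,1)$. Take $g$ from Lemma 2, with $E=H^r$ and $E_0$ the functions supported in a closed interval to the right of the support of $f$. Given $\beta^0$, with operator matrix $K^0$, form $\beta$ by adding $f\otimes g$ to $\beta^0_{uv}$.

For a fixed noise input, this leaves the parents of $v$ unchanged. By (4), it turns the output $x_v^0$ into $x_v^0+\langle f,x_u\rangle g$. So $\beta\in\mathcal N(\{v\},u,f)$ forces $g$ into the range of the $v$-th row of $(I-K^0)^{-1}\iota$. By Lemma 1(a), that row has singular values $O(\varepsilon_n)$ as an operator into $H^r$. The event has probability zero, so $\mathcal N(\{v\},u,f)$ is negligible.

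For typical $\beta$, linearity now shows that $x_u$ is a function of $x_v$ on $(I-K)^{-1}\operatorname{ran}\iota$, for every edge. This function has a $\sigma$-compact graph, so it is measurable. Hence the model is collapsed.

In a collapsed model, $X_A$ and $N_{\mathrm{an}(A)}$ generate the same $\sigma$-field up to null sets. If the inclusion in (2) holds, independence of the noise gives the conditional independence. Conversely, suppose that conditional independence holds and $v\in(\mathrm{an}(A)\cap\mathrm{an}(B))\setminus\mathrm{an}(C)$. Then $N_v$ is conditionally independent of itself given $N_{\mathrm{an}(C)}$, and is independent of $N_{\mathrm{an}(C)}$. It is therefore almost surely constant, a contradiction. ∎

## Appendix C. Proof of Theorem 2

### C.1 Conditioning

Let $\mathcal H=\prod_vH^{q_v}$, with the Cameron–Martin inner products $(\cdot,\cdot)_v$, and let $\iota$ be its embedding in $(L^2)^V$. Put $L=I-K$ and
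$$\mathcal X_C=\{x\in(L^2)^V:\ x_C=0,\ Lx\in\mathcal H\},\qquad\|x\|=\|Lx\|_{\mathcal H}.$$
Gaussian conditioning is orthogonal projection. The conditional covariance of two continuous linear functionals of $X$ given $X_C$ is therefore the inner product of their restrictions to the Hilbert space $\mathcal X_C$. In particular, $X_C$ determines $X_u$ exactly when $x_u=0$ for all $x\in\mathcal X_C$.

### C.2 Orders of equations and unknowns

Fix $C$ and put $U=V\setminus C$. An *entry* is a pair $(u,v)$ with $u\in U$ and either $v=u$ or $u\to v$. Set $\delta_{uv}=0$ in the first case and $\delta_{uv}=1$ in the second.

A linking to $C$ defines an injection $m:U\to V$. It sends each node of $U$ on a path to its successor, and fixes the other nodes of $U$. The nodes outside $m(U)$ are the starting points of the paths. Conversely, by acyclicity, every injection whose pairs $(u,m(u))$ are entries arises from a linking.

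**Lemma 3.** *Let $m$ come from a least-cost linking for node costs $c_v>0$. There are numbers $a_u\ge0$ for $u\in U$ and $\sigma_v\ge0$ for $v\in V$ such that*

- *$\sigma_v\le c_v$, with equality if $v\notin m(U)$;*
- *$\sigma_v\le a_u+\delta_{uv}$ for every entry, with equality if $v=m(u)$.*

*Proof.* The linking costs $\sum_vc_v-\sum_u(c_{m(u)}-\delta_{u,m(u)})$. So $m$ is a maximum-weight assignment for the weights $c_v-\delta_{uv}$. Duality for the assignment problem gives reals $a_u$ and $p_v\ge0$ with $a_u+p_v\ge c_v-\delta_{uv}$. Equality holds on assigned pairs, and $p_v=0$ outside $m(U)$.

Put $\sigma_v=c_v-p_v$. Along each path of the linking, the numbers $a$ and $\sigma$ are positive, by induction from its start. Off the paths, $a_u=\sigma_u$. Replacing every $a_u$ and $\sigma_v$ by its positive part therefore preserves both conditions. ∎

We will only use costs $c_v\le q_v^*$. Then $\sigma_v\le r_{uv}$ for every edge $u\to v$ with $u\in U$.

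### C.3 The system near the final time

Let $M(t)$ be the $V\times V$ matrix with ones on the diagonal, $-\beta_{uv}(t,t)$ in row $v$ and column $u$ for each edge, and zeros elsewhere. Consider all determinants obtained by choosing a square submatrix and replacing some of its elements by zero. They form a finite family of polynomials in the numbers $\beta_{uv}(t,t)$.

For $0<\tau<1$, let $\mathcal O_\tau$ be the open set of $\beta$ for which no nonzero polynomial of this family vanishes at any $t\in[\tau,1]$. These sets increase with $\tau$. The complement of their union $\mathcal O$ is the zero set of a nonzero polynomial in the $\beta_{uv}(1,1)$. It is closed, and adding independent Gaussian constants to the coefficients shows that it is shy. Hence it is negligible.

Let $J=(\tau,1)$. Write $L^J$ for the columns of $L$ in $U$, with integrals starting at $\tau$, and $L^J_m$ for the rows of $L^J$ in $m(U)$. Let $\mathring H^\alpha$ consist of the functions in $H^\alpha(0,1)$ that vanish on $(0,\tau)$.

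**Lemma 4.** *Let $\beta\in\mathcal O_\tau$.*

*(a) The operator $L^J:\prod_uH^{a_u}(J)\to\prod_vH^{\sigma_v}(J)$ is bounded, and $L_m^J$ is Fredholm. The same holds on the spaces $\mathring H$.*

*(b) If $x\in L^2(J)^U$ and $L^J_mx\in\prod_{v\in m(U)}H^{\sigma_v}(J)$, then $x\in\prod_uH^{a_u}(J)$.*

*Proof.* (a) Call an entry *tight* if $\sigma_v=a_u+\delta_{uv}$. Tight entries of $L^J$ are bounded by Lemma 1(b). The others factor through a compact Sobolev embedding. For an edge, the embedding comes after $K_{\beta_{uv}}$ if $a_u\le r_{uv}-1$, and before it otherwise.

Let $M_0(t)$ be the $m(U)\times U$ submatrix of $M(t)$ with only the tight entries kept. By Lemma 1(b),
$$\operatorname{diag}(\partial^{\lfloor\sigma_v\rfloor})\,L^J_m=M_0\operatorname{diag}(\partial^{\lfloor a_u\rfloor})+\text{a compact operator}. \tag{6}$$
The polynomial $\det M_0$ contains the term given by $m$. This term cannot cancel, because a term is determined by the edges it uses. So $\det M_0(t)\ne0$ on $[\tau,1]$.

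Tight entries join orders with the same fractional part, so $M_0$ splits into square blocks indexed by that part $\alpha$. Each edge in such a block has $\alpha\le a_u\le r_{uv}-1$. The elements of the block, and hence those of its inverse, lie in some $H^\rho(J)$ with $\rho>\max(\alpha,1/2)$. Thus multiplication by $M_0$ is invertible.

The operator $\partial^k:H^{k+\alpha}(J)\to H^\alpha(J)$ is Fredholm of index $k$. By (6), $L^J_m$ is Fredholm of index $-\sum_u\delta_{u,m(u)}$. On the spaces $\mathring H$, the operator $\partial^k$ is invertible, and (6) again shows that $L_m^J$ is Fredholm.

(b) We use a standard observation. Suppose that a Fredholm operator $T:E\to F$ restricts to a Fredholm operator $E'\to F'$ of the same index, where $E'$ and $F'$ are densely embedded. The kernel of the restriction lies in $\ker T$, and its cokernel maps onto that of $T$. Equality of the indices makes both maps bijective. Hence $x\in E$ and $Tx\in F'$ imply $x\in E'$.

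Call $\theta\ge0$ *good* if $x_u\in H^{\max(a_u-\theta,0)}(J)$ for all $u$. The value $\max_ua_u$ is good. Given a good $\theta>0$, put
$$U'=\{u:a_u\ge\theta\},\qquad\theta'=\max(\{0\}\cup\{a_u:u\notin U'\})<\theta .$$
An entry $(u,v)$ with $u\notin U'$ contributes a function in $H^{\delta_{uv}}(J)$ to row $v$, and $\delta_{uv}\ge\sigma_v-\theta'$. So the $m(U')\times U'$ block of $L^J$ sends $x_{U'}$ into $\prod H^{\sigma_v-\theta'}(J)$.

By the proof of (a), this block is Fredholm with the same index whether all orders are lowered by $\theta$ or by $\theta'$. The observation shows that $\theta'$ is good. After finitely many steps, $0$ is good. ∎

### C.4 Which curves are determined

**Lemma 5.** *Let $C$ be closed, $\beta\in\mathcal O$ and $u\notin C$. For every $\tau<1$, some $x\in\mathcal X_C$ vanishes on $(0,\tau)$ and has $x_u\ne0$.*

*Proof.* Increase $\tau$ so that $\beta\in\mathcal O_\tau$. Take a linking that is optimal for the costs $q_v$. Since $C$ is closed, it is also optimal for the costs $q_v^*$, and its starting points have $q_v^*=q_v$. Apply Lemma 3 with $c_v=q_v^*$.

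A Fredholm operator pulls dense subspaces back to dense subspaces. So the $x\in\prod_w\mathring H^{a_w}$ with $(Lx)_v\in\mathring H^{q_v}$ for all $v\in m(U)$ are dense, where we set $x_C=0$. In the remaining rows, $(Lx)_v\in H^{\sigma_v}=H^{q_v}$ automatically. All these $x$ lie in $\mathcal X_C$, and by density one has $x_u\ne0$. ∎

**Lemma 6.** *If $C$ is not closed, there is $u\notin C$ such that $X_C$ determines $X_u$ for typical $\beta$.*

*Proof.* Choose $0<\epsilon<1/2$ with $\epsilon|C|<W(C)-W^*(C)$, and apply Lemma 3 with $c_v=\min(q_v-\epsilon,q_v^*)$. The optimal cost is at most $W^*(C)$. If every starting point had $c_v=q_v-\epsilon$, it would be at least $W(C)-\epsilon|C|$, which is larger. So there are $v\notin m(U)$ and $u\in\mathrm{pa}(v)\setminus C$ with
$$\sigma_v=r_{uv},\qquad\text{while}\qquad\sigma_w\le q_w-\epsilon\ \text{ for all }w .$$

Call a subspace *thin* if it lies in the range of an operator whose singular values are $O(n^{-\rho})$ for some $\rho>0$. Thinness is preserved by finite sums and products and by bounded images. It is also preserved by preimages under Fredholm operators, which have bounded generalised inverses and finite-dimensional kernels.

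Fix $f\in C_c^\infty(0,1)$ and a rational $\tau$. Lemma 2, with $\varepsilon_n=1/\log(n+1)$, gives a random $g\in H^{r_{uv}}(J)$ that avoids any given thin subspace almost surely. We take it supported in a fixed closed subinterval of $J$, with $f\prec g$, and extend it by zero.

Given $\beta^0$, form $\beta$ by adding $f\otimes g$ to $\beta^0_{uv}$. Suppose that $\beta\in\mathcal N(C,u,f)\cap\mathcal O_\tau$, with witness $x$ and noise input $h\in\mathcal H$. Then $\beta^0\in\mathcal O_\tau$, since the diagonals are unchanged. With $L^J$ built from $\beta^0$, the equations on $J$ read
$$(L^Jx)_w=h_w+p_w+\mathbf 1\{w=v\}\,g,\qquad p_w(t)=\sum_{j\in\mathrm{pa}(w)\setminus C}\int_0^\tau\beta^0_{jw}(s,t)\,x_j(s)\,ds. \tag{7}$$

The map $x\mapsto p_w$ is Hilbert–Schmidt from $L^2(0,\tau)^U$ into $H^{\sigma_w}(J)$, because $\sigma_w\le r_{jw}$. Also $\sigma_w<q_w$. So $h_w+p_w$ lies in a thin subspace of $H^{\sigma_w}(J)$ that does not depend on $g$ or on the witness.

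The rows in $m(U)$ do not contain $g$. By Lemma 4, the restriction of $x_U$ to $J$ lies in a fixed thin subspace of $\prod_jH^{a_j}(J)$. Row $v$ of (7) now places $g$ in a fixed thin subspace of $H^{\sigma_v}(J)=H^{r_{uv}}(J)$. This has probability zero.

Hence the $F_\sigma$ set $\mathcal N(C,u,f)\cap\mathcal O_\tau$ is negligible. Take the union over rational $\tau$ and a countable dense set of $f$. ∎

Starting from any $C$, add nodes by Lemma 6 until a closed set $\bar C$ is reached. For typical $\beta$, the curves $X_C$ determine $X_{\bar C}$, and by Lemma 5 they determine no other curve. Any closed $D\supseteq C$ determines $X_{\bar C}$ and no curve outside $D$, so $\bar C\subseteq D$. Thus $\bar C$ is the least closed superset, and part 1 is proved.

Part 1 and the Markov property give the "if" direction of part 2.

### C.5 There are no further independences

It remains to treat a closed set $C$ and nodes $a,b\notin C$ that are d-connected given $C$. Fix $\beta\in\mathcal O$ for which part 1 holds. We first find a perturbation that makes $X_a$ and $X_b$ conditionally correlated.

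Let $\Gamma$ be the span of the perturbations that add $f\otimes g$ to one edge, where $f\in C_c^\infty(0,1)$, $g\in C^\infty[0,1]$ and $f\prec g$. By (4), replacing $\beta$ by $\beta+\gamma$ with $\gamma\in\Gamma$ changes the norm of $\mathcal X_C$ to an equivalent one and leaves the space unchanged. Write $[\ell,\ell']_\gamma$ for the resulting inner product of functionals. Define
$$\xi_u^f(x)=\langle f,x_u\rangle,\qquad\eta_v^g(x)=(g,(Lx)_v)_v ,$$
with $f\in C_c^\infty(0,1)$, with $g$ smooth and $(g,g)_v=1$, and with $L$ built from $\beta+\gamma$.

Write $\ell\sim\ell'$ if $[\ell,\ell']_\gamma\ne0$ for some $\gamma\in\Gamma$. These inner products are real analytic on finite-dimensional subspaces of $\Gamma$. Any finitely many relations $\sim$ therefore hold at a common $\gamma$.

**Step 1: perturbing one edge.** Fix $\gamma$, an edge $u\to v$ and $f\prec g$, and abbreviate $\xi=\xi_u^f$, $\eta=\eta_v^g$. We have $[\eta,\eta]\le1$. Equality requires the representer $x\in\mathcal X_C$ of $\eta$ to have $Lx$ equal to $g$ in row $v$ and zero elsewhere, and then $x_v=g\neq0$.

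Now add $\theta f\otimes g$ to the edge. The squared norm changes by $-2\theta\xi\eta+\theta^2\xi^2$, and $\eta$ becomes $\eta-\theta\xi$. Let $\ell,\ell'$ be functionals that do not change with $\theta$. At $\theta=0$, put
$$y=[\ell,\xi],\quad z=[\ell,\eta],\quad y'=[\ell',\xi],\quad z'=[\ell',\eta].$$
Expanding the inverse of the quadratic form gives
$$[\ell,\ell']_\theta=[\ell,\ell']+\theta(yz'+zy')+\theta^2\Big((yz'+zy')[\xi,\eta]+zz'[\xi,\xi]-yy'(1-[\eta,\eta])\Big)+O(\theta^3).$$

Suppose that $yz'\ne0$. If the linear coefficient vanishes, then $yy'$ and $zz'$ are nonzero and have opposite signs. Since $[\xi,\xi]>0$, the quadratic coefficient is then nonzero. Hence
$$\ell\sim\xi\ \text{ and }\ \eta\sim\ell'\quad\Longrightarrow\quad\ell\sim\ell'. \tag{8}$$
The same expansion shows that
$$z=0\quad\Longrightarrow\quad\frac{d}{d\theta}[\ell,\eta-\theta\xi]_\theta\Big|_{\theta=0}=-y\,(1-[\eta,\eta]). \tag{9}$$

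Write $X_u\sim X_w$ if $\xi_u^f\sim\xi_w^{f'}$ for some $f,f'$. Write $X_u\sim N_w$ if, for every $\tau<1$, we have $\xi_u^f\sim\eta_w^g$ for some $f$ and some $g$ supported in $(\tau,1]$. By Lemma 5, $X_v\sim X_v$ for $v\notin C$.

**Step 2: $X_v\sim N_v$ for every $v\notin C$.** Suppose not. Then for some $\tau$ we have $[\xi_v^\phi,\eta_v^g]_\gamma=0$ for all $\gamma$, all $\phi$ and all $g$ supported in $(\tau,1]$.

Work at $\gamma=0$. Let $\mathcal Y$ be the closed span of the representers of the $\xi_v^\phi$. It is the orthogonal complement of $\{x\in\mathcal X_C:x_v=0\}$, and each such $\eta_v^g$ vanishes on it. The representer of $\eta_v^g$ has zero $v$-component, so $[\eta_v^g,\eta_v^g]<1$.

For a parent $u$ of $v$ and any $f$, choose such a $g$ with $f\prec g$. Then (9) gives $[\xi_v^\phi,\xi_u^f]=0$. So all elements of $\mathcal Y$ vanish on $\mathrm{pa}(v)$.

By Lemma 5, some element of $\mathcal Y$ has nonzero $v$-component. Thus $X_{C\cup\mathrm{pa}(v)}$ does not determine $X_v$, and by part 1 the node $v$ lies outside $D=\overline{C\cup\mathrm{pa}(v)}$.

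Lemma 5, applied to $D$, gives $x\in\mathcal X_D\subseteq\mathcal X_C$ supported in $(\tau,1]$ with $x_v\ne0$. Here $x_v=(Lx)_v\in H^{q_v}$. Approximating $x_v$ in that space, we find a smooth unit $g$ supported in $(\tau,1]$ with $(g,x_v)_v\ne0$. The projection $\tilde x$ of $x$ onto $\mathcal Y$ has $\tilde x_v=x_v$ and vanishes on $\mathrm{pa}(v)$. So $\eta_v^g(\tilde x)=(g,x_v)_v\ne0$, a contradiction.

**Step 3: following a connecting walk.** By d-connection, there is a walk from $a$ to $b$ whose colliders lie in $C$ and whose other nodes lie outside $C$. We show by induction along the walk that:

- at a non-collider $w$, we have $X_a\sim X_w$;
- at the start, at a collider, and at a node entered against the direction of an edge, we have $X_a\sim N_w$.

Both hold at $a$, by Lemma 5 and Step 2. There are three kinds of move.

*From $u$ to a child $v\notin C$.* Take $\xi_a^\phi\sim\xi_u^f$. Step 2 gives $\eta_v^g\sim\xi_v^{f'}$ with $f\prec g$. By (8), $X_a\sim X_v$.

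*From $u$ to a child $v\in C$.* Take $\xi_a^\phi\sim\xi_u^f$ and any $g$ with $f\prec g$. Since $x_v=0$ on $\mathcal X_C$, we have $[\eta_v^g,\eta_v^g]<1$. By (9), $\xi_a^\phi\sim\eta_v^g$. So $X_a\sim N_v$.

*From $v$ to a parent $u$.* Here $u\notin C$. The node $v$ is the start, is a collider, or was entered against an edge, so $X_a\sim N_v$. Let $\ell$ be any functional of the form $\xi_u^{f'}$ or $\eta_u^{g'}$ with $\ell\sim\xi_u^f$ for some $f$. It is unaffected by perturbing $u\to v$. Choose $\eta_v^g\sim\xi_a^\phi$ with $f\prec g$. By (8), $\ell\sim\xi_a^\phi$. As $X_u\sim X_u$ and $X_u\sim N_u$, we obtain $X_a\sim X_u$ and $X_a\sim N_u$.

At the end of the walk, $X_a\sim X_b$.

**Step 4: typicality.** Let $Z$ be the set of coefficients for which $X_a$ and $X_b$ have zero conditional cross-covariance given $X_C$. Writing $\Sigma$ for the covariance of $X$, this cross-covariance is the weak limit, as $\lambda\downarrow0$, of
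$$\Sigma_{ab}-\Sigma_{aC}(\Sigma_{CC}+\lambda I)^{-1}\Sigma_{Cb}.$$
Each such expression is continuous in $\beta$, so $Z$ is Borel.

We have shown that, for typical $\beta$, some $\gamma\in\Gamma$ has $\beta+\gamma\notin Z$. The inner products depend continuously on the factors $f\in L^2$ and $g\in H^{q_v}$ of $\gamma$. We may therefore take $\gamma$ from a fixed countable set.

For each $\gamma$, analyticity shows that $\{\beta\in Z:\beta+\gamma\notin Z\}$ meets every line parallel to $\gamma$ in a countable set. These sets are negligible, and hence so is $Z$. There are finitely many triples $(a,b,C)$, which completes the proof. ∎

## Appendix D. Proof of Theorem 3

The Cameron–Martin space of each coefficient is $H^{r+1/2}\otimes H^{r+1/2}$. Its paths lie in $H^{r'}(Q)$ for every $r'<r$. Write $\mathcal V_S$ for the conditional variance in the theorem.

**Upper bound.** Fix a closed interval in $(0,1)$ strictly to the right of the support of $f$. Let $i$ range over the $n\asymp S$ indices with $i/S$ in that interval. Take $\psi\in C_c^\infty(-\tfrac12,\tfrac12)$ with $\psi(0)=1$, and put
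$$g(t)=cS^{-r}\sum_i\zeta_i\,\psi(St-i),$$
where $\zeta$ is a standard Gaussian vector. For large $S$, we have $f\prec g$.

Disjointness of the supports and interpolation give $\|g\|_{H^{r+1/2}}\lesssim c|\zeta|$. For a small $c>0$ independent of $S$, the covariance of $f\otimes g$ is thus dominated by that of $\beta_{uv}$. We may therefore obtain $\beta$ by adding $f\otimes g$ to the edge $u\to v$ of a centred Gaussian $\beta^0$ independent of $\zeta$. By (4), the vector $Y=(X_v(i/S))_i$ satisfies
$$Y=Y^0+cS^{-r}\langle f,X_u\rangle\,\zeta,$$
where $Y^0$ is the corresponding vector under $\beta^0$.

Let $\Lambda$ be the larger of the norms of $(I-K^0)^{-1}$ on $(L^2)^V$ and $(H^1)^V$. By Lemma 1(a), it is bounded by a polynomial in $\|\beta^0\|_{H^1}$. Jensen's inequality bounds the moments of $\|\beta^0\|_{H^1}$ by those of $\|\beta\|_{H^1}$. So all moments of $\Lambda$ are bounded uniformly in $S$.

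On a subspace of $\mathcal H$ of codimension at most $n/2$, we have $\|h\|_{L^2}\lesssim S^{-q}\|h\|_{\mathcal H}$ and $\|h\|_{H^1}\lesssim S^{1-q}\|h\|_{\mathcal H}$. Every $x\in H^1$ also satisfies
$$\sum_ix(i/S)^2\lesssim S\|x\|_{L^2}^2+S^{-1}\|x'\|_{L^2}^2 .$$
By the min–max principle, given $\beta^0$, the covariance of $Y^0$ has at least $n/2$ eigenvalues that are $O(\Lambda^2S^{1-2q})$.

Let $z$ be the projection of $\zeta$ onto the corresponding eigenvectors. For fixed $\beta^0$ and $\zeta$, estimate $\langle f,X_u\rangle$ by $S^rz^\top Y/(c|z|^2)$. Its mean squared error gives
$$\mathcal V_S\lesssim\Lambda^2S^{1-2(q-r)}/|z|^2 .$$
Given $\beta^0$, the variable $|z|^2$ is chi-squared with at least $n/2$ degrees of freedom. For every fixed $k$ and all large $S$, it follows that $\mathbb E\,\mathcal V_S^k\lesssim S^{-2k(q-r)}$. Markov's inequality and the Borel–Cantelli lemma give $\mathcal V_S\le S^{-2(q-r)+o(1)}$ almost surely.

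Applying this to every edge and a countable dense set of $f$ shows that the model is almost surely collapsed.

**Lower bound.** Fix $r'\in(1,r)$. As in Appendix C.1,
$$\mathcal V_S=\sup\big\{\langle f,x_u\rangle^2/\|h\|_{\mathcal H}^2:\ 0\ne h\in\mathcal H,\ x=L^{-1}h,\ x_v=0\text{ on the mesh}\big\}.$$
Take $h_u=f$ and all other components zero. Then $x_u=f$, and $x_v\in H^{r'}$ by Lemma 1(a).

Extend $x_v$ to a $2$-periodic $H^{r'}$ function, and let $p_S$ be its trigonometric interpolant of degree $S$ at the points $i/S$. Since $r'>1/2$, these interpolants are bounded in $H^{r'}$. Bernstein's inequality gives $\|p_S\|_{H^q}\lesssim S^{q-r'}$.

Now set $h_v=-p_S$. This leaves $x_u$ unchanged and makes $x_v$ vanish on the mesh. Hence $\mathcal V_S\gtrsim S^{-2(q-r')}$. Letting $r'\uparrow r$ completes the proof. ∎
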